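\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\eps{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\PS}{\mathcal P_{\mathcal S}}
\newcommand{\R}{\mathbb R}

\title{Acceleration and Its Limits in\\ Projected Gradient Methods with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected gradient method with momentum (PGMM) of Lapucci, Liuzzi, Lucidi, Sciandrone and Scuppa keeps its iterates feasible by replacing a plane search with a search over a triangle. We ask what this restriction does to the dependence on the condition number $\kappa$. It turns out to produce acceleration. If the spectral parameter is replaced by a geometric mean of inverse curvatures that the method already computes, the asymptotic convergence factor is at most $1-1/(8\sqrt\kappa+13)$ on every strongly convex $C^2$ bound-constrained problem with strict complementarity. This requires no restarts, no problem constants and no identification of the active set. On the same class, the factor of the original method can be as large as $1-O(1/\kappa)$. We also show that constraints can remove the acceleration. For every choice of the spectral safeguards, and in particular for every constant parameter, there is a strongly convex quadratic over a polyhedral cone of bounded dimension on which the factor is at least $1-C/\kappa$.
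\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
\min\ f(x)\quad\text{s.t. } x\in\cS,
\end{equation}
with $\cS\subseteq\R^n$ closed and convex and $\nabla f$ Lipschitz continuous with constant $L$. We denote the Euclidean projection by $\PS$ and write $g_k=\nabla f(x_k)$, $s_k=x_k-x_{k-1}$ and $y_k=g_k-g_{k-1}$.

When $\cS=\R^n$, the two coefficients of the heavy-ball method \cite{polyak} can be chosen by minimizing $f$, or a model of it, over the plane $x_k+\operatorname{span}\{g_k,s_k\}$ \cite{miele,gmm}. Lapucci et al.\ \cite{pgmm} carried this idea over to \eqref{prob}. Their method, PGMM, forms the directions
\begin{equation}\label{dirs}
\hat d_k=\PS[x_k-\eta_kg_k]-x_k,\qquad \hat s_k=\PS[x_k+s_k]-x_k,
\end{equation}
where $\eta_k$ is the spectral parameter of \cite{bb,spg}, and minimizes a quadratic model over the feasible triangle
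\begin{equation}\label{triangle}
T_k=\{x_k+\alpha\hat d_k+\beta\hat s_k:(\alpha,\beta)\in\cT\},\qquad
\cT=\{(\alpha,\beta):\alpha,\beta\ge0,\ \alpha+\beta\le1\}.
\end{equation}
They prove an $\mathcal O(\eps^{-2})$ complexity bound, which also holds without momentum, and read their experiments as evidence that momentum helps as much with constraints as without them. Related schemes based on curve searches appear in \cite{donnini,lapscu}.

In \cite{pgmm} the triangle is a compromise: it may exclude better points of the plane, but it can be searched in closed form. We ask what this compromise does to the rate. Let $\mu$ be the strong convexity constant and $\kappa=L/\mu$. \emph{Can a search over the triangle \eqref{triangle} reach the accelerated factor $1-c/\sqrt\kappa$, and do the constraints change the answer?}

The literature on plane searches gives little reason to expect acceleration. On a quadratic, the plane search started with an exact steepest descent step is the conjugate gradient method. Projections and nonquadratic terms destroy this special start, and from other starts convergence is in general only linear \cite{crowder,powell}. The sharpest general estimates we know for the unrestarted iteration, obtained for eigenvalue problems, are of the form $1-\Theta(1/\kappa)$ \cite{ovt,shen}. Subspace methods with accelerated guarantees store additional directions \cite{sesop,drori}, and this includes the recent methods of \cite{kuruzov}, which do not need $\mu$. Methods of Nesterov type accelerate over every convex set \cite{nesterov}, but they use gradients at auxiliary points and are not of the form \eqref{dirs}--\eqref{triangle}.

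We obtain the following answers.
\begin{itemize}
\item On unconstrained quadratics, the triangle search with $\eta_k=1/\sqrt{\mu L}$ has factor at most $1-1/\sqrt\kappa$ from \emph{every} pair of starting points (Proposition \ref{prop:free}). The search over the whole plane does not have this property.
\item With bound constraints and a possibly nonconvex objective, PGMM with a suitable constant parameter converges to nondegenerate minimizers at an accelerated asymptotic rate (Proposition \ref{prop:box}). For strongly convex objectives, a rule that uses only quantities already computed by PGMM gives the factor $1-1/(8\sqrt\kappa+13)$ (Corollary \ref{cor:rule}). A logarithmic number of ordinary projected gradient steps extends this to nondegenerate problems over any polyhedron, such as the $\ell_1$-ball (Corollary \ref{cor:poly}).
\item With the spectral parameter, PGMM can fail to accelerate on a quadratic with a single, nondegenerate bound (Proposition \ref{prop:spectral}).
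\item Without nondegeneracy, no constant parameter and no choice of the spectral safeguards gives a worst-case factor below $1-C/\kappa$, even for quadratics over polyhedral cones of bounded dimension (Proposition \ref{prop:cone}).
\end{itemize}
Hence, in the worst case, the momentum term of PGMM helps strictly less with constraints than without them. We know of no earlier accelerated rate, or lower bound, for methods of the form \eqref{dirs}--\eqref{triangle}.

The positive results have a simple mechanism. The constraint $\beta\le1-\alpha$ forces every gradient step to be paid for with damping. A large $\alpha$ therefore contracts the length of the step in the Hessian norm, while a small $\alpha$ is optimal only if the objective decreases substantially.

Section \ref{sec:prelim} recalls the algorithm, and Section \ref{sec:sub} proves two lemmas on its two-dimensional subproblem. The accelerated rates are derived in Section \ref{sec:acc} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:conc} states what remains open.

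\section{The algorithm and its behavior on quadratic problems}\label{sec:prelim}

Let $\phi_\eta(x)=\|\PS[x-\eta\nabla f(x)]-x\|$, and fix $0<\eta_{\min}\le\bar\eta\le\eta_{\max}$. PGMM \cite[Algorithm 2]{pgmm} starts from $x_{-1}=x_0\in\cS$ and repeats the following steps.
\begin{itemize}
\item[(a)] Choose $\eta_k\in[\eta_{\min},\eta_{\max}]$ and compute \eqref{dirs}. Stop if $\hat d_k=0$. If $\hat s_k=0$, set $d_k=\hat d_k$ and go to (d).
\item[(b)] Form the quadratic model of $(\alpha,\beta)\mapsto f(x_k+\alpha\hat d_k+\beta\hat s_k)$ that has the exact value and gradient at the origin and interpolates at $(\frac12,0)$, $(0,\frac12)$ and $(\frac12,\frac12)$. Call its Hessian $H_k$. Let $(\alpha_k,\beta_k)$ minimize the model over $\cT$, and set $d_k=\alpha_k\hat d_k+\beta_k\hat s_k$.
\item[(c)] Keep $d_k$ if
\begin{equation}\label{test}
-g_k^Td_k\ge\bar c_1\|d_k\|^2\quad\text{and}\quad -g_k^Td_k\ge\bar c_2\,\phi_{\bar\eta}(x_k)^2.
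\end{equation}
Otherwise regularize $H_k$, using a threshold $\hat\nu_1>0$, and recompute $(\alpha_k,\beta_k)\in\cT$ and $d_k$.
\item[(d)] Obtain $x_{k+1}$ by Armijo backtracking along $d_k$, with constant $\gamma$, from the unit step.
\end{itemize}
The nodes in (b) are those of the implementation in \cite{pgmm}. The \emph{spectral rule} used there takes $\eta_k$ to be the point of $[\eta_{\min},\eta_{\max}]$ nearest to $s_k^Ts_k/s_k^Ty_k$, and $\eta_k=\eta_{\max}$ if $s_k^Ty_k\le0$.

Throughout, the tolerances are small enough not to reject exact steps.

\begin{assumption}\label{ass}
The parameters satisfy
\[
\gamma<\frac12,\qquad \hat\nu_1<\frac2{\eta_{\max}},\qquad \bar c_1<\mu,\qquad
\bar c_2<\frac{\eta_{\min}}{2\eta_{\max}^2(1+L\eta_{\max})}.
\]
\end{assumption}

We use three facts from \cite{pgmm}. By Proposition 2.1 and Lemma 2.1 there,
\begin{equation}\label{known}
-g_k^T\hat d_k\ge\|\hat d_k\|^2/\eta_k,\qquad \|\hat d_k\|\ge(\eta_k/\eta_{\max})\,\phi_{\bar\eta}(x_k).
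\end{equation}
The proofs of Propositions 3.1 and 5.1 there apply to any parameters $\eta_k\in[\eta_{\min},\eta_{\max}]$, and give a constant $c>0$ such that
\begin{equation}\label{decrease}
f(x_k)-f(x_{k+1})\ge c\,\phi_{\bar\eta}(x_k)^2\quad\text{for all }k.
\end{equation}

The next result gives the baseline rate. The argument for its second part is standard; compare \cite{karimi}.

\begin{proposition}\label{prop:exact}
Let $f$ be quadratic, with Hessian $A$ satisfying $\mu I\preceq A\preceq LI$, and let $x^*$ solve \eqref{prob}. Let $x^+$ minimize $f$ over $T_k$.
\begin{itemize}
\item[i)] If $\hat d_k\ne0$ and $\hat s_k\ne0$, then PGMM sets $x_{k+1}=x^+$.
\item[ii)] If $1/L\le\eta_k\le1/\mu$, then $f(x^+)-f(x^*)\le(1-1/\kappa)(f(x_k)-f(x^*))$.
\end{itemize}
\end{proposition}

\begin{proof}
The model is exact, so step (b) gives $d_k=x^+-x_k$. Let $\theta=-g_k^Td_k$. Optimality along the segment $[x_k,x^+]$ gives $\theta\ge d_k^TAd_k\ge\mu\|d_k\|^2$. Hence $f(x_k)-f(x^+)\in[\theta/2,\theta]$. Comparing with $(\alpha,\beta)=(1/(1+\eta_kL),0)$ and using \eqref{known}, we get
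\[
\theta\ge\frac{-g_k^T\hat d_k}{2(1+\eta_kL)}\ge\bar c_2\,\phi_{\bar\eta}(x_k)^2 .
\]
Thus \eqref{test} holds and the unit step is accepted, which proves i).

For ii), note that $\hat d_k$ maximizes $-g_k^Td-\|d\|^2/(2\eta_k)$ subject to $x_k+d\in\cS$. Call the maximum $\psi$. The choice $d=\eta_k\mu(x^*-x_k)$ and strong convexity give $\psi\ge\eta_k\mu(f(x_k)-f(x^*))$. The point $(\alpha,\beta)=(1/(\eta_kL),0)$ decreases $f$ by at least $\psi/(\eta_kL)$, and ii) follows.
\end{proof}

\section{Contraction properties of the two-dimensional subproblem}\label{sec:sub}

Let $H$ be a positive semidefinite $2\times2$ matrix, $D>0$ and $u\in\R$. In this section, $(\alpha,\beta)$ is a solution of
\begin{equation}\label{sub}
\min_{(\alpha,\beta)\in\cT}\ \frac12\begin{bmatrix}\alpha\\\beta\end{bmatrix}^TH\begin{bmatrix}\alpha\\\beta\end{bmatrix}-\alpha D-\beta u .
\end{equation}
We set $\sigma=1-\alpha-\beta$ and
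\[
\Delta=H_{22},\quad
\Delta^+=\begin{bmatrix}\alpha\\\beta\end{bmatrix}^TH\begin{bmatrix}\alpha\\\beta\end{bmatrix},\quad
\pi=\alpha H_{12}+\beta H_{22},\quad
\theta=\alpha D+\beta u,\quad
\nu=\theta-\Delta^+ .
\]
In the applications, $\Delta$ and $\Delta^+$ are the squared Hessian norms of the old and the new step. The slopes of the objective at the two ends of the new step are $-\theta$ and $-\nu$.

The Cauchy--Schwarz inequality gives $|\pi|\le\sqrt{\Delta\Delta^+}$. The optimality condition for \eqref{sub}, tested at the three vertices of $\cT$, reads
\begin{equation}\label{kkt}
\nu\ge0,\qquad \nu\ge D-\alpha H_{11}-\beta H_{12},\qquad \nu\ge u-\pi .
\end{equation}
The average of these inequalities with weights $\sigma,\alpha,\beta$ is an identity. Hence the first is an equality if $\sigma>0$, and the third is an equality if $\beta>0$.

The analysis rests on the conditions
\begin{equation}\label{star}
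H_{12}\le u-D,\qquad H_{11}\le D/h,
\end{equation}
where $h>0$. The second is a curvature bound. The first will follow from the optimality of the previous iterate.

\begin{lemma}\label{lem:one}
If \eqref{star} holds, then
\[
\text{\rm(a) }\ \Delta^+\le\beta\Delta-\sigma u,\qquad
\text{\rm(b) }\ \Delta^+\le(1-\alpha)\Delta,\qquad
\text{\rm(c) }\ \theta+\nu\ge(2-\sigma-\alpha/h)D.
\]
\end{lemma}

\begin{proof}
By \eqref{star}, the last two inequalities in \eqref{kkt} give
\[
\nu\ge(1+\beta-\alpha/h)D-\beta u,\qquad \nu\ge u-\alpha(u-D)-\beta\Delta .
\]
Adding $\theta$ to the first gives (c). Inserting the second into $\Delta^+=\theta-\nu$ gives (a).

If $\sigma u\ge0$, then (b) follows from (a). So let $\sigma>0$ and $u<0$, in which case $\nu=0$. If $\beta>0$, then $u=\pi$, and (a) gives $\Delta^+\le\beta\Delta+\sigma\sqrt{\Delta\Delta^+}$. This excludes $\Delta^+>\Delta$, and therefore $\Delta^+\le(\beta+\sigma)\Delta$. If $\beta=0$, then $\sigma=1-\alpha$ and (a) reads $\Delta^+=\alpha D\le-\sigma u$. Consequently
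\[
\sqrt{\Delta\Delta^+}\ge-\alpha H_{12}\ge\alpha(D-u)\ge\alpha D(1+\alpha/\sigma)=\Delta^+/\sigma,
\]
so that $\Delta^+\le(1-\alpha)^2\Delta$.
\end{proof}

The second lemma lets us replace $\mu$ by the curvature observed along the steps. The quantity $\omega$ will account for the variables that are approaching their bounds.

\begin{lemma}\label{lem:two}
Let \eqref{star} hold with $h\le1/2$. Suppose that $\alpha<1$ and that, for some $\omega\ge0$,
\begin{equation}\label{cs}
\theta^2\le D(\Delta^+/h+\omega).
\end{equation}
Then, with $B=\Delta/h+\omega$,
\begin{equation}\label{three}
D\le4B,\qquad \theta\le2B,\qquad h\bigl(\theta-\max\{u,0\}\bigr)\le2\alpha\Delta+2h^2\omega .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:one}(b), $\Delta^+\le\Delta$ and $|\pi|\le\Delta$.

Suppose first that $\sigma>0$. Then $\nu=0$, $\theta=\Delta^+\le\Delta\le B$ and $\beta u=\beta\pi$. If $\alpha\le h/2$, Lemma \ref{lem:one}(c) gives $D\le2\theta\le2\Delta$, and hence $\theta-\max\{u,0\}\le\alpha D\le2\alpha\Delta$. If $\alpha>h/2$, then $h\theta\le2\alpha\Delta$, and $\alpha D=\theta-\beta\pi\le2\Delta$ gives $D\le4\Delta/h$. In both cases \eqref{three} holds.

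Suppose now that $\sigma=0$, so that $\beta=1-\alpha>0$. Let $t=D-u$. Then $\theta-u=\alpha t$ and $D-\theta=\beta t$. Equality in the third condition of \eqref{kkt}, and Lemma \ref{lem:one}(c) with $\nu\le\theta$, give respectively
\begin{equation}\label{tt}
\alpha t=\Delta^+-\pi\le2\Delta,\qquad \beta t\le\frac{\alpha D}{2h}.
\end{equation}
If $t>0$, it follows that
\begin{equation}\label{t2}
\beta t^2\le D\Delta/h .
\end{equation}
Let $B'=\beta\Delta/h+\omega\le B$. Then $\beta t\le\sqrt{DB'}$ for either sign of $t$. By \eqref{cs} and Lemma \ref{lem:one}(b), also $\theta\le\sqrt{DB'}$. Thus $D=\theta+\beta t\le2\sqrt{DB'}$, which gives $D\le4B'$ and $\theta\le2B'$.

It remains to show that $h\alpha t\le2\alpha\Delta+2h^2\omega$. This is clear if $t\le0$, and it follows from \eqref{tt} if $\alpha\ge h$. Otherwise $\beta\ge1/2$, and \eqref{t2} gives
\[
t^2\le\frac{4B'\Delta}{\beta h}\le\Bigl(\frac{2\Delta}h+2\omega\Bigr)^2 .
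\]
Taking square roots and multiplying by $h\alpha$, with $\alpha<h$, completes the proof.
\end{proof}

\section{An accelerated projected gradient method with momentum}\label{sec:acc}

\subsection{A model iteration}

Near a nondegenerate solution, the objective is essentially quadratic in the free variables $v$ and linear in the distances $z\ge0$ from the active bounds. We therefore consider
\[
F(x)=\tfrac12v^TAv+\mathbf 1^Tz,\qquad x=(v,z),\qquad \mu I\preceq A\preceq LI .
\]
Fix $\eta>0$. We call $x_{-1},x_0,x_1,\dots$ a \emph{model sequence} if $z_{-1}\ge z_0\ge0$ and, for $k\ge0$, the point $x_{k+1}$ minimizes $F$ over the triangle \eqref{triangle} formed with
\begin{equation}\label{modeldirs}
\hat d_k=(-\eta Av_k,\,-z_k),\qquad \hat s_k=\bigl(v_k-v_{k-1},\,\max\{z_k-z_{k-1},-z_k\}\bigr).
\end{equation}
The maximum is componentwise. By induction, $0\le z_{k+1}\le z_k$. We write $F_k=F(x_k)$, $\zeta_k=\mathbf 1^Tz_k$ and
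\[
\Delta_k=(v_k-v_{k-1})^TA(v_k-v_{k-1}),\quad
\theta_k=-\nabla F(x_{k-1})^Ts_k,\quad
\nu_k=\theta_k-\Delta_k=-\nabla F(x_k)^Ts_k .
\]
If $F_k>0$, then step $k$ is an instance of \eqref{sub}, with
\[
D=\eta\|Av_k\|^2+\zeta_k,\quad u=-\nabla F(x_k)^T\hat s_k,\quad \Delta=\Delta_k,\quad
(\Delta^+,\theta,\nu)=(\Delta_{k+1},\theta_{k+1},\nu_{k+1}).
\]
In particular,
\begin{equation}\label{drop}
2(F_k-F_{k+1})=\theta_{k+1}+\nu_{k+1}\ge\theta_{k+1}\ge\Delta_{k+1}.
\end{equation}

\begin{lemma}\label{lem:star}
At every step $k\ge1$ of a model sequence with $F_k>0$, we have $H_{12}\le u-D$ and $\max\{u,0\}\le\nu_k$.
\end{lemma}

\begin{proof}
The $z$-block of $\hat s_k$ lies between $z_k-z_{k-1}$ and $0$. Hence $\nu_k-(\zeta_{k-1}-\zeta_k)\le u\le\nu_k$. The first two conditions in \eqref{kkt} for step $k-1$ are $\nu_k\ge0$ and
\[
\nu_k\ge-\nabla F(x_k)^T\hat d_{k-1}=\eta(Av_k)^T(Av_{k-1})+\zeta_{k-1}.
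\]
Therefore $u-D\ge\eta(Av_k)^T(Av_{k-1})-\eta\|Av_k\|^2=H_{12}$.
\end{proof}

When the block $z$ is absent, a model sequence is the triangle search on an unconstrained quadratic, with arbitrary initial momentum.

\begin{proposition}\label{prop:free}
Let the block $z$ be absent and let $\eta=1/\sqrt{\mu L}$. Then, for all $x_{-1}$, $x_0$ and $k\ge1$,
\[
F_k\le2\kappa\bigl(1-1/\sqrt\kappa\bigr)^{k-1}F_0 .
\]
\end{proposition}

\begin{proof}
Let $h=1/\sqrt\kappa$, $k\ge1$ and $F_k>0$. We have $H_{11}\le\eta LD=D/h$, so \eqref{star} holds by Lemma \ref{lem:star}. Moreover, $u=\nu_k\ge0$ and $D\ge2\eta\mu F_k=2hF_k$.

Lemma \ref{lem:one}(a) gives $\Delta_{k+1}\le\beta\Delta_k$. Since $\sigma+\alpha/h\le(1-\beta)/h$, Lemma \ref{lem:one}(c) and \eqref{drop} give
\[
F_k-F_{k+1}\ge(2h-1+\beta)F_k,
\]
an inequality that is trivial when its right-hand side is negative. Thus $F_{k+1}/F_k+\beta\le2(1-h)$, and the inequality of arithmetic and geometric means yields
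\[
F_{k+1}\Delta_{k+1}\le(1-h)^2F_k\Delta_k .
\]
By \eqref{drop}, $F_1\Delta_1\le2F_0^2$. By the triangle inequality in the $A$-norm and Proposition \ref{prop:exact} ii),
\[
\sqrt{\Delta_k}\ge\sqrt{2F_{k-1}}-\sqrt{2F_k}\ge\sqrt{2F_k}/(2\kappa).
\]
Hence $F_k^2\le2\kappa^2F_k\Delta_k\le4\kappa^2(1-h)^{2(k-1)}F_0^2$.
\end{proof}

We now allow bounds, and we make the factor depend only on the curvatures met along the sequence. For $m,M>0$, define
\begin{equation}\label{hq}
h=\min\Bigl\{\frac12,\ \eta m,\ \frac1{\eta M}\Bigr\},\qquad q=1-\frac{h}{4+13h}.
\end{equation}

\begin{proposition}\label{prop:model}
Let $N\ge2$, and let $x_{-1},\dots,x_N$ be a model sequence such that
\begin{equation}\label{curv}
\Delta_{k+1}\ge m\|v_{k+1}-v_k\|^2,\qquad (Av_k)^TA(Av_k)\le M\|Av_k\|^2\qquad(1\le k<N).
\end{equation}
Then $F_N\le Kq^NF_0$, where $K$ depends only on $h$ and $\eta\mu$.
\end{proposition}

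\begin{proof}
We may assume that $F_N>0$. Fix $1\le k<N$ and let $\omega=\zeta_k-\zeta_{k+1}\in[0,\zeta_k]$. We first check the hypotheses of Lemma \ref{lem:two}.

Condition \eqref{star} holds by Lemma \ref{lem:star} and because $H_{11}\le\eta MD\le D/h$. If $\alpha=1$, then $\Delta_{k+1}=0$ by Lemma \ref{lem:one}(b), so $v_k=0$ and $x_{k+1}=0$. This contradicts $F_N>0$, and thus $\alpha<1$. Finally,
\[
0\le\theta\le\|Av_k\|\,\|v_{k+1}-v_k\|+\omega\le\sqrt{\eta\|Av_k\|^2}\sqrt{\Delta_{k+1}/h}+\sqrt{\zeta_k}\sqrt\omega,
\]
which gives \eqref{cs} by the Cauchy--Schwarz inequality.

Define
\[
V_k=2\Delta_k+h\theta_k+3h^2\zeta_k .
\]
Using $\theta_k=\Delta_k+\nu_k$, Lemma \ref{lem:one}(b), Lemma \ref{lem:star} and \eqref{three}, we obtain
\begin{align*}
V_k-V_{k+1}&=2(\Delta-\Delta^+)+h\Delta-h(\theta-\nu_k)+3h^2\omega\\
&\ge2\alpha\Delta+h\Delta-(2\alpha\Delta+2h^2\omega)+3h^2\omega=h^2B .
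\end{align*}
Also $\Delta^+\le hB$, $\theta\le2B$ and $\zeta_{k+1}\le D\le4B$, so $V_{k+1}\le(4h+12h^2)B$. These estimates give
\[
V_{k+1}\le qV_k,\qquad D\le4B\le4V_k/h^2 .
\]
By \eqref{drop}, $V_1\le5F_0$. Since $F_k\le\max\{1,1/(2\eta\mu)\}D$, we conclude that
\[
F_N\le F_{N-1}\le20h^{-2}\max\{1,1/(2\eta\mu)\}\,q^{N-2}F_0 .\qedhere
\]
\end{proof}

\subsection{Bound-constrained problems}

Let $\cS$ be a box with nonempty interior, possibly unbounded. We call a stationary point $x^*$ \emph{nondegenerate} if $f$ is $C^2$ near $x^*$, the derivative $\partial_if(x^*)$ is nonzero for every active bound $i$, and the block $A$ of $\nabla^2f(x^*)$ on the free variables satisfies $A\succeq\mu I$. The function $f$ need not be convex. The next result concerns the full algorithm (a)--(d), and it does not require the iterates to reach the active bounds.

\begin{proposition}\label{prop:box}
Let PGMM generate an infinite sequence converging to a nondegenerate point $x^*$ of a box, with $\eta_k=\eta$ for all large $k$. Suppose that either $mI\preceq A\preceq MI$, or
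\begin{equation}\label{observed}
s_{k+1}^Ty_{k+1}\ge m\|s_{k+1}\|^2,\qquad (H_k)_{11}\le M\|\hat d_k\|^2
\end{equation}
for all large $k$ with $\hat s_k\ne0$. Then, with $q$ as in \eqref{hq},
\[
\limsup_{k\to\infty}\bigl(f(x_k)-f(x^*)\bigr)^{1/k}\le q .
\]
\end{proposition}

\begin{proof}
We show that rescaled blocks of iterates converge to model sequences.

\emph{Local coordinates.} Let $v$ be the free part of $x-x^*$, and let $z_i=\partial_if(x^*)(x_i-x_i^*)\ge0$ for the active indices. As $x\to x^*$ in $\cS$,
\begin{equation}\label{taylor}
f(x)-f(x^*)=(1+o(1))F(v,z),\qquad \nabla_vf=Av+o(\sqrt F),\qquad \nabla_zf=\mathbf 1+o(1).
\end{equation}
For large $k$, the directions \eqref{dirs} are given in these coordinates by \eqref{modeldirs}, with $\nabla_vf(x_k)$ in place of $Av_k$.

Every branch of the algorithm gives $x_{k+1}\in T_k$. Hence, for large $k$, a component of $z$ that does not increase at one step does not increase at the next. Since $z_k\ge0$ and $z_k\to0$, every component is eventually nonincreasing. As $s_k\ne0$, the equality $\hat s_k=0$ then requires some component of $z$ to vanish for the first time. So $\hat s_k\ne0$ for all large $k$.

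\emph{Rescaling.} Let $F_k=F(v_k,z_k)>0$. Fix $N\ge2$, and take a subsequence of indices $k$ along which $F_{k+N}/F_{k-1}$ tends to its upper limit $r$. We claim that $r\le Kq^N$, and we may assume that $r>0$. By \eqref{taylor} and the monotonicity of $f(x_k)$, we can pass to a further subsequence along which
\[
\bigl(v_{k+j}/\sqrt{F_{k-1}},\ z_{k+j}/F_{k-1}\bigr)\to\bar x_j=(\bar v_j,\bar z_j),\qquad j=-1,\dots,N .
\]
Here $r\le F(\bar x_j)\le1$ and $\bar z_{-1}\ge\bar z_0\ge0$. We may also assume that, for $0\le j<N$, the coefficients computed in step (b) of iteration $k+j$ converge.

Subtract $f(x^*)$ from the model of that iteration and divide by $F_{k-1}$. By \eqref{taylor}, its interpolation data converge to those of $F$ on the triangle \eqref{modeldirs} at $\bar x_j$. The nodes are fixed, so the rescaled models converge uniformly on $\cT$. The limiting coefficients therefore solve the instance of \eqref{sub} at $\bar x_j$. Let $D>0$ and $\theta$ refer to this instance, and let $p$ be the $v$-block of its optimal step.

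\emph{Acceptance.} As in Proposition \ref{prop:exact}, this step decreases $F$ by at least $\theta/2$, and
\[
\theta\ge\mu\|p\|^2,\qquad \theta\ge\frac{D}{2(1+\eta L)}>0,\qquad D\ge\eta\|A\bar v_j\|^2 .
\]
Let $d$ be the direction from step (b) of iteration $k+j$. After division by $F_{k-1}$, the quantities $-g_{k+j}^Td$, $\|d\|^2$ and $\phi_{\bar\eta}(x_{k+j})^2$ tend to $\theta$, $\|p\|^2$ and $\bar\eta^2\|A\bar v_j\|^2$. The active variables contribute only $O(F_{k-1}^2)$ to the squared norms.

By Assumption \ref{ass}, both tests \eqref{test} and the Armijo condition for the unit step hold strictly in the limit. They therefore hold for all large $k$ in the subsequence, and $\bar x_{-1},\dots,\bar x_N$ is a model sequence.

\emph{Conclusion.} This sequence satisfies \eqref{curv}. That is immediate if $mI\preceq A\preceq MI$. Otherwise it follows by dividing \eqref{observed} at iteration $k+j$ by $F_{k-1}$ and passing to the limit. Proposition \ref{prop:model} gives $r\le Kq^N$, as claimed. Hence $\limsup_kF_k^{1/k}\le(Kq^N)^{1/(N+1)}$, and we let $N\to\infty$.
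\end{proof}

\subsection{A parameter rule without problem constants}

Both curvatures in \eqref{observed} are already computed by PGMM. Denote them by
\[
\lambda_k^-=s_{k+1}^Ty_{k+1}/\|s_{k+1}\|^2,\qquad \lambda_k^+=(H_k)_{11}/\|\hat d_k\|^2 .
\]
We replace the spectral rule by
\begin{equation}\label{rule}
\eta_k=\frac1{\sqrt{m_kM_k}},\qquad
m_{k+1}=\begin{cases}\lambda_k^-/2&\text{if }\lambda_k^-<m_k,\\ m_k&\text{otherwise,}\end{cases}\qquad
M_{k+1}=\begin{cases}2\lambda_k^+&\text{if }\lambda_k^+>M_k,\\ M_k&\text{otherwise.}\end{cases}
\end{equation}
Iterations that form no model leave the estimates unchanged. We require $\mu\le m_0\le M_0\le L$, which holds if both equal any secant quotient of $f$. Estimating $\mu$ by a running minimum of observed curvatures is an idea used for Nesterov's method in \cite{nagfree}. The target value $1/\sqrt{\mu L}$ is Polyak's optimal stepsize divided by one minus his optimal momentum weight \cite{polyak}.

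\begin{corollary}\label{cor:rule}
Let $f$ be $C^2$, $\mu$-strongly convex and $L$-smooth, and let $\cS$ be a box whose minimizer $x^*$ satisfies strict complementarity. Let $\eta_{\min}\le1/(2L)$ and $\eta_{\max}\ge2/\mu$. From every starting point, PGMM with rule \eqref{rule} either stops at $x^*$ or satisfies
\begin{equation}\label{mainrate}
\limsup_{k\to\infty}\bigl(f(x_k)-f(x^*)\bigr)^{1/k}\le1-\frac1{8\sqrt\kappa+13}.
\end{equation}
\end{corollary}

\begin{proof}
Since $(H_k)_{11}=8\bigl(f(x_k+\hat d_k/2)-f(x_k)-g_k^T\hat d_k/2\bigr)$, both quotients $\lambda_k^\pm$ lie in $[\mu,L]$. Thus $\mu/2\le m_k\le M_k\le2L$, and $\eta_k\in[\eta_{\min},\eta_{\max}]$. Each update at least doubles $M_k/m_k$, so there are at most $\log_2(4\kappa)$ updates.

After the last update, \eqref{observed} holds with the final values $m$ and $M$, and $h=\min\{1/2,\sqrt{m/M}\}\ge1/(2\sqrt\kappa)$. By \eqref{decrease} and strong convexity, $x_k\to x^*$. Proposition \ref{prop:box} gives \eqref{mainrate}.
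\end{proof}

The box structure was used to make the distances from the active constraints monotone. On a general polyhedron, a few ordinary steps make these distances vanish instead.

\begin{corollary}\label{cor:poly}
In Corollary \ref{cor:rule}, let $\cS$ be any polyhedron, and suppose that $-\nabla f(x^*)$ lies in the relative interior of the normal cone $\mathcal N$ at $x^*$. Replace iterations $2^j$ and $2^j+1$, for $j\ge1$, by steps $x_{k+1}=\PS[x_k-t_kg_k]$, with $t_k$ obtained by Armijo backtracking from $\eta_{\max}$ along the projection arc. Then the same conclusion holds.
\end{corollary}

\begin{proof}
By $L$-smoothness, the stepsizes $t_k$ are bounded away from zero. So the inserted steps also satisfy an inequality of the form \eqref{decrease}, and $x_k\to x^*$.

Let $\mathcal F$ be the face containing $x^*$ in its relative interior. For $t>0$, the point $x^*-t\nabla f(x^*)$ is interior to $\mathcal F+\mathcal N$, and on this set $\PS$ is the projection onto the affine hull of $\mathcal F$. This is the identification argument of \cite{burke}. It shows that a sufficiently late pair of inserted steps puts two consecutive iterates in $\mathcal F$. All later triangles and iterates then lie in $\mathcal F$.

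The proof of Proposition \ref{prop:box} now applies to every block of iterations containing no inserted step, with $v$ an orthonormal coordinate on $\mathcal F$ and no variable $z$. Among the first $k$ iterations there are only $O(\log k)$ other blocks, and $f$ does not increase along them. They do not affect the upper limit in \eqref{mainrate}.
\end{proof}

\section{Lower bounds for spectral and constant parameters}\label{sec:lower}

In this section PGMM uses the spectral rule. Constant parameters are the case $\eta_{\min}=\eta_{\max}$.

Let $f(x)=\frac12x^TAx$ with $A\succ0$, let $Q$ be an orthogonal matrix commuting with $A$, and let $\cS$ be a $Q$-invariant closed convex cone. Consider
\[
x_k=\rho^kQ^kx_0\quad(k\ge-1),\qquad 0\ne x_0\in\cS,\quad 0<\rho<1 .
\]
The spectral parameter is constant along this sequence. We call the sequence an \emph{orbit with factor $\rho^2$} if, for this parameter, $\hat s_0\ne0$ and $x_1$ minimizes $f$ over $T_0$. By homogeneity and invariance, $x_{k+1}$ then minimizes $f$ over $T_k$ for every $k\ge0$, and $f(x_{k+1})=\rho^2f(x_k)$.

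An orbit has nonzero initial momentum, whereas PGMM starts at rest. One additional bound removes this difference.

\begin{lemma}\label{lem:start}
Let $\{x_k\}$ be an orbit, and let the spectrum of $A$ lie in $(\mu,L)$. There are a quadratic $\tilde f$ on $\R^{n+1}$, with Hessian spectrum in $[\mu,L]$, and a starting point in $\cS\times[0,\infty)$ from which PGMM generates $(x_k,0)$ for all $k\ge1$. Moreover, $\tilde f(\cdot,0)=f$, the minimizer is the origin, and the new bound has a positive multiplier.
\end{lemma}

\begin{proof}
Let $R=s_1^TAs_1/\|s_1\|^2$ and $w=-Ax_0-s_1/\eta_{\max}$. For $Z,E>0$, define
\[
\tilde f(x,z)=f(x)+\frac zZ\,w^Tx+\frac12\Bigl(R+\frac{2w^Ts_1}{Z^2}\Bigr)z^2+Ez .
\]
As $Z\to\infty$, the Hessian tends to $\operatorname{diag}(A,R)$. Fix $Z$ so that its spectrum lies in $[\mu,L]$, and start at $(x_0,Z)$.

The first parameter is $\eta_{\max}$, and $x_0-\eta_{\max}(Ax_0+w)=x_1$. For large $E$, the first direction is therefore $(s_1,-Z)$. Its slope and the change of $\tilde f$ along it both equal $-EZ+O(1)$ as $E\to\infty$. So the unit step is accepted for large $E$.

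The Rayleigh quotient of $(s_1,-Z)$ is exactly $R$, so the next parameter is that of the orbit. For large $E$ we also have $\partial_z\tilde f(x_k,0)>0$ for all $k$. From iteration $1$ on, both directions \eqref{dirs} are thus those of the orbit, with a zero appended. Proposition \ref{prop:exact} i) and induction give the iterates. Finally, $\nabla\tilde f(0,0)=(0,E)$.
\end{proof}

\subsection{Problems with a single bound}

We first show that the change of rule in Corollary \ref{cor:rule} is necessary. The example is a rotating conjugate gradient orbit in the spirit of \cite{crowder,powell}, and its factor is the one in Ovtchinnikov's upper bound \cite{ovt}. What matters here is that the spectral parameter places the minimizer over the plane exactly on the edge $\alpha+\beta=1$. The triangle then adds no damping.

\begin{proposition}\label{prop:spectral}
Let $\eta_{\max}\ge1/\mu$ and $\mu<\lambda_1<\lambda_2<L$. There is a quadratic problem over $\R^4\times[0,\infty)$, with Hessian spectrum in $[\mu,L]$ and a nondegenerate minimizer, on which PGMM, suitably started, multiplies the optimality gap at every iteration $k\ge1$ by
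\[
r=\frac{(\lambda_2-\lambda_1)^2}{\lambda_1^2+6\lambda_1\lambda_2+\lambda_2^2}\ge1-\frac{8\lambda_1}{\lambda_2}.
\]
\end{proposition}

\begin{proof}
Identify $\cS=\R^4$ with $\mathbb C^2$ and let $A=\operatorname{diag}(\lambda_1,\lambda_2)$. Set
\[
\eta_*=\frac12\Bigl(\frac1{\lambda_1}+\frac1{\lambda_2}\Bigr),\qquad a=(1-r)\eta_*=\frac{2(1+r)}{\lambda_1+\lambda_2}.
\]
The two numbers $1+r-a\lambda_j$ are opposite, and their square is $2r(1+r)<4r$. Hence $w^2-(1+r-a\lambda_j)w+r$ has a nonreal root $w_j$, and
\[
|w_j|^2=r,\qquad |w_j-1|^2=a\lambda_j,\qquad \operatorname{Re}(w_1+w_2)=0 .
\]
Let $x_k=(w_1^k/\lambda_1,\,w_2^k/\lambda_2)$. Then $s_1=-ag_0+rs_0$, $g_1^Tg_0=0$ and
\[
g_1^Ts_1=\sum_j\frac{r-\operatorname{Re}w_j}{\lambda_j}=a-(1-r)\eta_*=0 .
\]
Thus $x_1$ minimizes $f$ over the plane $x_0+\operatorname{span}\{g_0,s_0\}$.

Next, $\|s_1\|^2=2a\eta_*$ and $s_1^TAs_1=2a$. The spectral parameter is therefore $\eta=\max\{\eta_{\min},\eta_*\}$. The coefficients of $x_1$ are $(a/\eta,r)\in\cT$, so $\{x_k\}$ is an orbit. Lemma \ref{lem:start} completes the proof.
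\end{proof}

\subsection{Problems over polyhedral cones}

Proposition \ref{prop:free} might suggest that the parameter $1/\sqrt{\mu L}$, used as a constant or as an upper safeguard, accelerates PGMM over every convex set. It does not. In the construction below, the projection turns the gradient step so that it replaces the energy removed by damping. Symmetric cycles and projections onto polygons were used in \cite{goujaud} to construct nonquadratic objectives on which the heavy-ball method with fixed coefficients fails. Here the objective is quadratic, and the coefficients must solve the subproblem.

\begin{proposition}\label{prop:cone}
There are absolute constants $C$, $\bar n$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and let $0<\eta_{\min}\le\eta_{\max}$ be arbitrary. Then there are a quadratic $f$ with Hessian spectrum in $[\mu,L]$, a polyhedral cone in dimension at most $\bar n$, and a starting point such that the iterates of PGMM satisfy
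\[
f(x_{k+1})-f(x^*)\ge\Bigl(1-\frac C\kappa\Bigr)\bigl(f(x_k)-f(x^*)\bigr)>0\qquad\text{for all }k\ge1 .
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:start}, it suffices to construct orbits. Let $\ell$ be a large integer, fixed in Step 2, and define
\[
\vartheta=2\pi/\ell,\qquad \beta=1-\ell^{-3/2},\qquad t_0=2\ell^{3/2},\qquad b=\sqrt{5t_0\ell}\,/\vartheta .
\]
We work in $\R\times\R^\ell\times\mathbb C$, and we index the basis $e_j$ of $\R^\ell$ modulo $\ell$. Let $A=\operatorname{diag}(\eps,I,\eps)$. Let $Q$ act on the three blocks as the identity, the shift $e_j\mapsto e_{j+1}$, and multiplication by $e^{i\vartheta}$. Throughout, $\eps>0$ is small in terms of $\ell$ only.

\emph{Step 1: the sequence.} Let $x_0=(\xi,\,e_0+\tau e_1,\,b)$, where $\xi>0$ is determined by
\[
X:=\eps\xi^2=\frac{1-\beta}{\ell\eps}.
\]
The numbers $\Gamma_j=x_0^TAQ^jx_0$ are
\[
\Gamma_0=X+1+\tau^2+\eps b^2,\qquad \Gamma_1=X+\tau+\eps b^2\cos\vartheta,\qquad \Gamma_2=X+\eps b^2\cos2\vartheta .
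\]
Hence
\[
\Gamma_0\Gamma_2-\Gamma_1^2=\Gamma_0\bigl[(1-\tau)^2-2\eps b^2\cos\vartheta(1-\cos\vartheta)\bigr]-(\Gamma_0-\Gamma_1)^2 .
\]
This expression is negative at $\tau=1$ and positive at $\tau=1+\eps^{1/4}$. Choose $\tau$ to be a zero in between. Set $\rho=\Gamma_1/\Gamma_0$ and $x_k=\rho^kQ^kx_0$. Then $\Gamma_1=\rho\Gamma_0$ and $\Gamma_2=\rho^2\Gamma_0$, so $x_1^TAx_1=x_1^TAx_0=x_1^TAx_{-1}$. That is,
\begin{equation}\label{orth}
(Ax_1)^Ts_1=(Ax_1)^Ts_0=0 .
\end{equation}

As $\eps\to0$, we have $\tau\to1$ and $(1-\rho)X\to1$. In particular, $1-\rho^2=O(\eps)$. Let $p=s_1-\beta s_0$. Its first coordinate is $-a\eps\xi$, where
\[
a=(1-\rho)(1-\beta/\rho)/\eps\to\ell .
\]
The spectral quotient $\eta_*=\|s_1\|^2/s_1^TAs_1$ tends to $\frac12\bigl(\ell^{5/2}+2+b^2|e^{i\vartheta}-1|^2\bigr)$, which exceeds $2t_0\ell$ for large $\ell$. Since $t_0(1-\beta)=2$, for small $\eps$ we have
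\begin{equation}\label{sizes}
a\ge\ell/2,\qquad t_0a\eps\le1/2,\qquad t_0(\rho-\beta)\ge1,\qquad 2t_0a\le\eta_*\le C_0,
\end{equation}
with $C_0$ depending only on $\ell$.

\emph{Step 2: separation inequalities.} For $\eta\ge\eta_*$ and $t\in[t_0,\eta/a]$, set
\[
\hat x=x_0+tp,\qquad w=x_0+s_0,\qquad c=\eta Ax_0+tp .
\]
Let $\mathcal X$ consist of all points $Q^jx_0$ and $Q^jw$, and of the points $Q^j\hat x$ with $j\not\equiv0\pmod\ell$. Let $\langle\cdot,\cdot\rangle$ be the inner product of the last two blocks. We claim that
\begin{equation}\label{sep}
\langle c,\hat x\rangle<0,\qquad \langle c,x\rangle>\langle c,\hat x\rangle\quad\text{for all }x\in\mathcal X .
\end{equation}

Put $r_1=1/t\in[0,1/t_0]$ and $r_2=t/\eta\in[0,2/\ell]$. Then
\[
\frac{\langle c,x\rangle}{\eta t}=\langle Ax_0+r_2p,\ x/t\rangle,\qquad
\hat x/t=r_1x_0+p,\qquad x_0/t=r_1x_0,\qquad w/t=r_1w .
\]
For fixed $\ell$, these finitely many inner products converge as $\eps\to0$, uniformly in $(r_1,r_2)$. It is therefore enough to prove the normalized inequalities with a uniform margin when $\eps=0$ and $\rho=\tau=1$. In the rest of this step, $o(1)$ refers to $\ell\to\infty$ and is uniform in $r_1$, $r_2$ and $j$.

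The middle block of $Ax_0$ is $e_0+e_1$, and that of $p$ is $\beta e_{-1}-e_0-\beta e_1+e_2$. The inner product of the former with the $j$-th shift of the latter is
\[
-1-\beta,\quad \beta-1,\quad 1-\beta,\quad \beta,\quad 1\qquad\text{for }j=0,\,1,\,-1,\,2,\,-2,
\]
respectively, and it is zero otherwise. Since $r_1$, $r_2$ and $1-\beta$ are $o(1)$, the middle block contributes $-2+o(1)$ for $x=\hat x$, and at least $-o(1)$ for $x\in\mathcal X$.

The last block of $p$ is $\psi b$, where
\[
\psi=-(1+\beta)(1-\cos\vartheta)+i(1-\beta)\sin\vartheta=-\vartheta^2(1+o(1)).
\]
The last blocks of $c/\eta$, $\hat x/t$, $x_0/t$ and $w/t$ are
\[
r_2\psi b,\qquad (r_1+\psi)b,\qquad r_1b,\qquad r_1(2-e^{-i\vartheta})b .
\]
Let $\Lambda=r_1r_2\vartheta^2b^2\in[0,10]$, and note that $r_2|\psi|^2b^2=O(t_0\vartheta^2)=o(1)$. The last block thus contributes $-\Lambda+o(1)$ for $x=\hat x$. By the Cauchy--Schwarz inequality, it contributes at least $-\Lambda-o(1)$ for $x\in\mathcal X$.

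The totals are $-2-\Lambda+o(1)$ for $\hat x$ and at least $-\Lambda-o(1)$ on $\mathcal X$. We fix $\ell$ so large that all margins are at least $1$. Then \eqref{sep} holds for small $\eps$, simultaneously for all admissible $\eta$ and $t$.

\emph{Step 3: the cone.} Fix $\eta\ge\eta_*$. The full inner product of $c$ and $\hat x$ is
\[
c^T\hat x=X(\eta-ta)(1-ta\eps)+\langle c,\hat x\rangle .
\]
At $t=\eta/a$ it is negative, by \eqref{sep}. At $t=t_0$ it is at least $\eta(X/4-C_1)$, by \eqref{sizes}, where $C_1$ depends only on $\ell$. This is positive for small $\eps$. Choose $t$ in between such that $c^T\hat x=0$, and define the $Q$-invariant polyhedral cone
\[
\cS=\{x:\ c^TQ^jx\ge0,\ j=0,\dots,\ell-1\}.
\]

The first coordinate of $c$ is $\eps\xi(\eta-ta)\ge0$. The first coordinates of $x_0$, $w$ and $\hat x$ are
\[
\xi\ \ge\ \xi\Bigl(1-\frac{1-\rho}\rho\Bigr)\ \ge\ \xi(1-ta\eps),
\]
where the last inequality is equivalent to $t(\rho-\beta)\ge1$. Together with \eqref{sep}, this gives $c^Tx\ge c^T\hat x=0$ on $\mathcal X$. Hence $x_0$, $w$ and $\hat x$ belong to $\cS$.

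We have $x_0-\eta Ax_0=\hat x-c$, and $c^T(x-\hat x)\ge0$ on $\cS$. Therefore $\PS[x_0-\eta Ax_0]=\hat x$. For the parameter $\eta$, it follows that
\[
\hat d_0=tp,\qquad \hat s_0=s_0,\qquad x_1=x_0+t^{-1}\hat d_0+\beta\hat s_0 .
\]
Since $t^{-1}+\beta<1$, the point $x_1$ lies in $T_0$. By \eqref{orth}, it minimizes $f$ there.

\emph{Step 4: the safeguards.} Suppose that $\eta_{\max}\ge2C_0/L$. Take $\eps=4/\kappa$ and multiply $A$ by $L/2$, so that its eigenvalues become $2\mu$ and $L/2$. This multiplies all parameters $\eta$ by $2/L$. The spectral rule returns $\max\{\eta_{\min},2\eta_*/L\}$, and Step 3 provides a cone for this value. We obtain an orbit with factor $1-O(1/\kappa)$.

Suppose instead that $\eta_{\max}<2C_0/L$. Take $\cS=\mathbb C$, $A=2\mu I$ and $h=2\mu\eta_{\max}<4C_0/\kappa<1$. The spectral rule returns $\eta_{\max}$. Let
\begin{equation}\label{planar}
x_k=\Bigl(\frac{1-h}{1-ih}\Bigr)^k,\qquad r=|x_1|^2=\frac{(1-h)^2}{1+h^2}\ge1-2h .
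\end{equation}
The vertices of $T_0$ are $1$, $1-h$ and $(1-2h+ih)/(1-h)$. The point $x_1$ is the combination of the last two with weights $1-r$ and $r$, and it is a positive multiple of $1+ih$. The inner products of the vertices with $1+ih$ are $1$, $1-h$ and $1-h$. So $x_1$ is the point of least norm in $T_0$, and \eqref{planar} is an orbit with factor at least $1-8C_0/\kappa$.

In both cases Lemma \ref{lem:start} applies, and the dimension is at most $\bar n=\ell+4$.
\end{proof}

\begin{remark}
By Proposition \ref{prop:exact} ii), every triangle step with $\eta_k\in[1/L,1/\mu]$ has factor at most $1-1/\kappa$. So the order in Proposition \ref{prop:cone} cannot be improved. We have not optimized $C$ and $\bar n$, and the proof makes them large.
\end{remark}

\begin{remark}
With $m_0=\mu$ and $M_0=L$, rule \eqref{rule} is constant. Proposition \ref{prop:cone} therefore shows that Corollary \ref{cor:rule} does not extend as it stands to degenerate problems over polyhedra. The orbit \eqref{planar} with $A=\mu I$ and $h=1/\sqrt\kappa$ shows that the factor in Proposition \ref{prop:free} cannot be lowered below $1-2/\sqrt\kappa$.
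\end{remark}

\section{Conclusions}\label{sec:conc}

The triangle of \cite{pgmm} ties the momentum weight to the gradient step, and this supplies damping that a plane search lacks. The spectral parameter can cancel the effect. Rule \eqref{rule} preserves it at no extra cost per iteration, and improves the worst-case asymptotic dependence from $\kappa$ to $\sqrt\kappa$ on nondegenerate bound-constrained problems. Over general polyhedral cones, the projection can undo the damping for every spectral or constant parameter.

Our accelerated rates with constraints are asymptotic, and rule \eqref{rule} has not been tested numerically. We do not know whether the inserted steps in Corollary \ref{cor:poly} are needed, or whether a similar rate holds on sets with curved boundary. It is also open whether some other history-dependent choice of $\eta_k$ accelerates the triangle search on degenerate problems.

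\end{document}
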